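\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ff}[1]{^{\underline{#1}}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\\}
\title{Linear programming bounds for spherical codes and designs
in the critical window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Delsarte's linear programs for spherical codes and designs in
dimension $n\to\infty$, in the window where the classical bounds stop being
optimal: inner product of order $n^{-1/4}$ and strength of order $n^{1/2}$.
Outside small exceptional sets of parameters, we find both optima up to a
factor $1+o(1)$. They are governed by the maximum $\Psi(z)$ and the minimum
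$\Phi(z)$ of one coordinate on one polytope, which comes from a moment problem
for the Poisson distribution with mean $z$.

For codes with $n\cos^4\theta\to16z>0$, the optimum is asymptotic to $\Psi(z)$
times the Levenshtein bound, provided that $\cos\theta$ avoids an explicit set
of vanishing relative measure.

For designs with $k^2/n\to4z>0$ and $z$ outside a discrete set, the optimum is
asymptotic to $\Phi(z)$ times the Delsarte--Goethals--Seidel bound for the
strength $k+2J(z)$. Here $J$ is an integer-valued step function, and
$J(z)\sim2z$ for large $z$. For all sufficiently large $n$ we also determine
the strengths at which the Delsarte--Goethals--Seidel bound is exactly optimal.
\end{abstract}

\section{Introduction}

A spherical code of angular distance $\theta$ is a set of unit vectors in
$\mathbb R^n$ whose pairwise inner products are at most $\delta=\cos\theta$.
A spherical design of strength $k$ is a finite set of unit vectors on which
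every polynomial of degree at most $k$ has the same average as on the whole
sphere. Write $M(n,\theta)$ for the largest size of such a code and $N(n,k)$
for the smallest size of such a design.

Let $w(t)$ be the probability density on $[-1,1]$ proportional to
$(1-t^2)^{(n-3)/2}$. Let $P_s$ be the corresponding Jacobi polynomials,
normalized by $P_s(1)=1$, and let $x_s$ be the maximal root of $P_s$.
Delsarte's method \cite{DGS,KL} gives $M(n,\theta)\le M_{LP}(n,\theta)$ and
$N(n,k)\ge N_{LP}(n,k)$, where
\begin{align}
M_{LP}(n,\theta)&=\inf\left\{F(1)/a_0:\ F\le0\text{ on }[-1,\delta],\
a_s\ge0\text{ for all }s\right\},\label{codeLP}\\
N_{LP}(n,k)&=\sup\left\{F(1)/a_0:\ F\ge0\text{ on }[-1,1],\
a_s\le0\text{ for }s>k\right\}.\label{designLP}
\end{align}
In both programs $F=\sum a_sP_s$ is a polynomial of arbitrary degree with
$a_0>0$.\footnote{In \cite{Sam} the sign condition in (\ref{designLP}) is
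imposed for $s\ge k$, which shifts $k$ by one.}

The classical feasible solutions give Levenshtein's bound
$M_{LP}(n,\theta)\le L(n,\theta)$ \cite{Lev}, recalled in (\ref{lev}) below,
and the bound $N_{LP}(n,k)\ge D(n,k)$ of Delsarte, Goethals and Seidel
\cite{DGS}, where
\[
D(n,2r)=\binom{n+r-1}{r}+\binom{n+r-2}{r-1},\qquad
D(n,2r+1)=2\binom{n+r-1}{r}.
\]

Samorodnitsky \cite{Sam} took the optima themselves as the object of study. He
estimated $M_{LP}$ from below and $N_{LP}$ from above, and remarked that the
two programs, and his two estimates, look dual to each other. The
Kabatyansky--Levenshtein exponent was recently improved in \cite{OAI}. Salmon
then determined the limit of $\frac1n\ln M_{LP}$ for fixed $\theta$
\cite{Sal1}, and that of $\frac1n\ln N_{LP}$ for $k$ proportional to $n$
\cite{Sal2}. In these ranges the classical bounds miss the optima by
exponential factors.

We ask {\it how the two optima part from the classical bounds, and whether they
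do so in dual ways}. The parting takes place when $\delta$ is of order
$n^{-1/4}$ and $k$ is of order $n^{1/2}$. Both optima are then $e^{o(n)}$, so
the exponents give no information. The closest earlier work is the theory of
test functions \cite{BDB,NN}. A classical bound is optimal if an infinite
sequence of test functions is nonnegative, and it can be improved if one of
them is negative. Improvements by polynomials of slightly higher degree are
constructed in \cite{BDB,NN,BD3}. It is conjectured in \cite{BD1} that two of
the test functions control all the others; see \cite{BD2} for a verification
technique. We know of no earlier asymptotic evaluation of the optima in this
window.

To state the answer, put
\[
S_j=S_j(z)=\sum_{i=0}^{j}\frac{(-z)^i}{i!},\qquad S_j=0\ \text{ for }j<0.
\]
Call a probability vector $\pi=(\pi_0,\dots,\pi_J)$ {\it admissible} for $z$,
of length $J$, if
\[
U_j(\pi):=\sum_{i=0}^J\pi_iS_{j+i}(z)\ge0\qquad\text{for all }j\in\mathbb Z.
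\]
Only the inequalities with $-J\le j<4z$ matter. Let $J(z)$ be the least length
of an admissible vector. On the polytope of admissible vectors of length
$J(z)$, set
\[
\Psi(z)=\max\pi_0,\qquad \Phi(z)=\min\pi_0 .
\]
We will see that $0<\Phi\le\Psi\le1$, and that $J(z)$ is finite and
nondecreasing. It is also the least $J$ such that, for every $m$, some random
variable on $\{0,\dots,m+J\}$ has the same first $m$ moments as a Poisson
variable with mean $z$. We call $z$ a {\it jump} if $J(z')>J(z)$ for all
$z'>z$. A bounded interval contains finitely many jumps.

Call $\theta$ {\it regular} if $\delta$ lies in some interval $(x_{r-1},x_r)$
at distance at least $n^{-1/5}(x_r-x_{r-1})$ from both ends. This excludes a
fraction $2n^{-1/5}$ of each such interval. We prove:

\begin{proposition}\label{code}
Let $n\to\infty$ and $n\cos^4\theta\to16z$, where $0<z<\infty$ and $\theta$ is
regular. Then
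\[
M_{LP}(n,\theta)=(\Psi(z)+o(1))\cdot L(n,\theta).
\]
If $z<1$, then $M_{LP}(n,\theta)=L(n,\theta)$ for large $n$.
\end{proposition}

\begin{proposition}\label{design}
Let $n\to\infty$ and $k^2/n\to4z$, where $0<z<\infty$. If $z$ is not a jump,
then
\[
N_{LP}(n,k)=(\Phi(z)+o(1))\cdot D(n,k+2J(z)).
\]
At a jump, the right-hand side is still a lower bound for $N_{LP}(n,k)$.
\end{proposition}

The first jump, at $z=1$, can be located exactly.

\begin{proposition}\label{exact}
There is an $n_0$ such that, for all $n\ge n_0$ and $r\ge1$,
\begin{align*}
N_{LP}(n,2r)=D(n,2r)&\iff n\ge r^2+2,\\
N_{LP}(n,2r+1)=D(n,2r+1)&\iff n\ge r^2-1.
\end{align*}
\end{proposition}

The necessity of these conditions comes from a single test function, and
belongs to the theory of \cite{BDB,NN}. The new part is their sufficiency,
which requires control of all the test functions.\footnote{The parameters of
the icosahedron, of the $E_8$ roots and of the minimal vectors of the Leech
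lattice, namely $(n,k)=(3,5),(8,7),(24,11)$, all satisfy $n=r^2-1$.}

Evaluating $J$, $\Psi$ and $\Phi$ gives the following corollaries.

\begin{corollary}\label{small}
The first two jumps are $1$ and $2$. For $z\le1$ we have $J=0$ and
$\Psi=\Phi=1$. For $1<z\le2$ we have
\[
J(z)=1,\qquad \Psi(z)=1-\frac2z+\frac2{z^2},\qquad \Phi(z)=1-\frac1z .
\]
In particular, $N_{LP}(n,k)\sim(1-1/z)\,D(n,k+2)$ if $k^2/n\to4z$ and $1<z<2$.
\end{corollary}

\begin{corollary}\label{large}
As $z\to\infty$, we have $J(z)=2z+O(\sqrt z)$ and $\ln\Psi(z)=-z+O(\ln z)$.
\end{corollary}

Thus the two programs reduce to maximizing and minimizing the same coordinate
on the same polytope. In this window, this gives a precise form to the duality
noticed in \cite{Sam}. The effects on the two bounds are nevertheless very
different. For codes, the full program gains a bounded factor. For designs,
$D(n,k+2J)\sim(n/z)^{J/2}D(n,k)$, so the gain is a power of $n$, and this power
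increases in steps. For example, if $k^2/n\to4z$ with $z$ fixed and large, then
\[
N(n,k)\ge n^{z-O(\sqrt z)}\,D(n,k)
\]
for large $n$, and no choice of $F$ in (\ref{designLP}) gains more than
$n^{z+O(\sqrt z)}$.

We do not evaluate $M_{LP}$ for irregular $\theta$, or $N_{LP}$ at the jumps,
and we do not make $n_0$ explicit.

Section~\ref{prelim} collects what we need about Jacobi polynomials and their
quadratures. Section~\ref{limit} studies the admissible vectors and proves the
corollaries. Proposition~\ref{code} is proved in Section~\ref{seccode}, and
Propositions~\ref{design} and~\ref{exact} in Section~\ref{secdesign}.

\section{Preliminaries}\label{prelim}

Throughout, $n$ is large. We write $\av f=\int fw\,dt$, and $\Delta_t$ is the
unit mass at $t$. For a measure $\mu$ we write $\mu(f)=\int f\,d\mu$ and
$\hat\mu(s)=\mu(P_s)$.

\head{Weak duality}
Let $\mu\ge\Delta_1$ be a measure on $[-1,1]$ with $\hat\mu(s)\ge0$ for all
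$s$. Integrating a feasible $F$ against $\mu$ gives
\begin{align}
M_{LP}(n,\theta)&\ge\hat\mu(0)\quad\text{if $\mu-\Delta_1$ is supported on
$[-1,\delta]$},\label{wd1}\\
N_{LP}(n,k)&\le\hat\mu(0)\quad\text{if $\hat\mu(1)=\dots=\hat\mu(k)=0$}.
\label{wd2}
\end{align}

\head{Normalization \cite{Sz}}
The three-term recurrence is
\begin{equation}\label{rec}
tP_s=(1-\beta_s)P_{s+1}+\beta_sP_{s-1},\qquad \beta_s=\frac{s}{n+2s-2}.
\end{equation}
Put $d_s=1/\av{P_s^2}$, so that $d_{s-1}/d_s=\beta_s/(1-\beta_{s-1})$. Put
$T_r=\sum_{s\le r}d_sP_s$ and $D_r=T_r(1)=D(n,2r)$. The $T_r$ are orthogonal
for the weight $(1-t)w$, and $\av{T_rf}=f(1)$ if $\deg f\le r$. For
$r=O(\sqrt n)$ we have $D_r\sim d_r$, $D(n,2r+1)\sim2d_r$ and $d_r=e^{o(n)}$.

The monic multiple of $P_s$ is $\tilde P_s=t^s-c_st^{s-2}+\cdots$, where
\[
c_s=\frac{s(s-1)}{2(n+2s-4)},\qquad
\alpha_s:=c_{s+1}-c_s=\beta_s(1-\beta_{s-1}).
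\]
Also $\av{\tilde P_s^2}=\alpha_1\cdots\alpha_s$ and
$\tilde P_s(1)=\prod_{j<s}(1-\beta_j)\ge e^{-s^2/n}$.

\head{Roots and growth}
The roots of $P_s$ are the eigenvalues of the Jacobi matrix with zero diagonal
and off-diagonal entries $\sqrt{\alpha_1},\dots,\sqrt{\alpha_{s-1}}$. Hence
$x_s\le2\sqrt{s/n}$, and $x_s\sim2\sqrt{s/n}$ if $s\to\infty$ and $s=o(n)$.

We have $t^{-s}\tilde P_s(t)=\prod_x(1-x^2/t^2)$, where $x$ runs over the
positive roots, and $\sum x^2=c_s\le s^2/2n$. Therefore, for complex $t\ne0$,
\begin{equation}\label{growth}
|\tilde P_s(t)|\le|P_s(t)|\le|t|^s\exp\left(\frac{s^2}{n}\left(1+|t|^{-2}\right)\right).
\end{equation}
Moreover, if $s^2/n\to\zeta<\infty$, then for every $\rho>0$
\begin{equation}\label{outer}
t^{-s}\tilde P_s(t)\to e^{-\zeta/(2t^2)}\qquad\text{uniformly on }|t|\ge\rho .
\end{equation}

We will use the concentration bound $\int_{|t|>\rho}w\le2e^{-n\rho^2/2}$.
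Laplace's formula reads $P_s(t)=\E(t+i\sqrt{1-t^2}\,\xi)^s$, where $\xi$ is a
coordinate of a uniform point of $S^{n-2}$. Together they give
\begin{equation}\label{far}
|P_s(t)|\le2^{-s/2}+2e^{-(n-1)/8}\qquad\text{for }-\tfrac12\le t\le\tfrac12 .
\end{equation}

\head{Products}
Dougall's formula \cite[Section 6.8]{AAR} states that
$P_iP_j=\sum_{y=0}^{\min(i,j)}g_y(i,j)P_{i+j-2y}$, where, with $a=(n-2)/2$,
\[
g_y(i,j)=\frac{i+j+a-2y}{i+j+a-y}\;y!\binom iy\binom jy\,
\frac{(a)_y(a)_{i-y}(a)_{j-y}(2a)_{i+j-y}}{(a)_{i+j-y}(2a)_i(2a)_j}.
\]
These numbers are positive and sum to one. We set $g_y=0$ for other $y$.

\begin{lemma}\label{prod}
Let $f(x)=\sum_{h=0}^mf_hx^h$ be fixed. Let $i^2/n\to z>0$, $|i-j|\le1$ and
$\gamma_h\to f_h$, and put $F=P_i\sum_{h=0}^m\gamma_hP_{j+2h}$. For each fixed
$h\in\mathbb Z$, the coefficient of $P_{i+j+2h}$ in $F$ tends to $e^{-z}$ times
the coefficient of $x^h$ in $f(x)e^{z/x}$. If $f_0>0$ and these limits are
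positive for all $h\le m$, then all coefficients of $F$ are nonnegative for
large $n$.
\end{lemma}

\begin{proof}
For $u=O(\sqrt n)$ we have $(a)_u=a^ue^{u^2/2a+o(1)}$, and likewise for $2a$.
So for indices $i',j'=i+O(1)$, and uniformly in $y$,
\[
g_y(i',j')=\Theta(1)\cdot y!\binom{i'}y\binom{j'}y n^{-y},
\]
while $g_y(i',j')\to e^{-z}z^y/y!$ for fixed $y$. The coefficient of
$P_{i+j-2y}$ in $F$ is $\sum_h\gamma_hg_{y+h}(i,j+2h)$. This gives the first
claim.

For $0\le y\le\min(i,j)$ and $1\le h\le m$,
\[
\frac{g_{y+h}(i,j+2h)}{g_y(i,j)}=O(1)\cdot\frac{(j+1)_{2h}}{n^h}\cdot
\frac{(i-y)\cdots(i-y-h+1)}{(j-y+1)_h}\cdot\frac1{(y+1)_h}
=O\Big(\frac1{y+1}\Big).
\]
So the term $h=0$ dominates for all $y$ beyond some constant $y_0$. The first
claim covers the finitely many values $-m\le y\le y_0$.
\end{proof}

\head{Quadratures}
Let $r\ge1$ and $0<\kappa\le1$. Put $\Lambda=D_{r-1}+\kappa d_r$, and let
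$\omega$ be the monic multiple of $T_{r-1}+\kappa d_rP_r$. Since
$f(1)^2\le D_{r-1}\av{f^2}$ for $\deg f<r$, the functional
$f\mapsto\Lambda\av f-f(1)$ is positive on the squares of nonzero polynomials
of degree less than $r$. Its $r$-th orthogonal polynomial is $\omega$. Gauss
quadrature therefore gives a positive measure $\nu$ on the roots of $\omega$,
which are real, such that $\mu_{r,\kappa}=\Delta_1+\nu$ satisfies
\[
\mu_{r,\kappa}(f)=\Lambda\av f\qquad\text{for }\deg f\le2r-1 .
\]
This is Levenshtein's quadrature \cite{Lev}. For $\kappa=1$ it is the Radau
rule, exact up to degree $2r$, and we denote it by $\mu_{2r}$.

We denote by $\mu_{2r+1}=\Delta_1+\Delta_{-1}+\nu$ the Lobatto rule, scaled to
have unit end weights. It is symmetric and exact up to degree $2r+1$. Its inner
nodes are the roots of $\omega$, which in this case is the polynomial
$\tilde P_r$ of dimension $n+2$.

For either parity, $\mu_k$ has mass $\Lambda=D(n,k)$. This is the value in
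(\ref{designLP}) of $F_k=\omega^2$ for even $k$, and of $F_k=(1+t)\omega^2$ for
odd $k$ \cite{DGS,Lev}. The numbers $\hat\mu(s)/\Lambda$ are the test functions
of \cite{BDB,NN}. The next lemma evaluates all of them at once.

\begin{lemma}\label{test}
Let $r\ge1$ and $r^2/n\to z\in[0,\infty)$. Uniformly in $l\ge0$:
\begin{enumerate}
\item[(a)] $\hat\mu_{2r}(2r+1+l)=e^zS_{\lfloor l/2\rfloor}+o(1)$;
\item[(b)] $\hat\mu_{2r+1}(2r+2+2l)=2e^zS_l+o(1)$;
\item[(c)] $\hat\mu_{r,\kappa}(2r+l)=e^zS_{\lfloor l/2\rfloor}+o(1)$, if
$\kappa\to0$ and $\beta_r/\kappa\to0$.
\end{enumerate}
In each case all the roots of $\omega$ tend to zero.
\end{lemma}

\begin{proof}
Let $\mu$ be the measure in question. Let $\tau=2r+1$, $2r+2$, $2r$ in the
three cases, and put $G=t^{\tau-2r}\omega^2$. Then $\mu(f)=\Lambda\av f$ for
$\deg f<\tau$, and $G$ vanishes on the support of $\nu$. We first check that,
for every $\rho>0$,
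\begin{equation}\label{G}
t^{-\tau}G(t)\to e^{-z/t^2}\ \text{ uniformly on }|t|\ge\rho,
\qquad\text{and}\qquad\Lambda\av{|G|}\to0 .
\end{equation}
In case (b) the first statement follows from (\ref{outer}). In the other two
cases
\[
\omega=\tilde P_r+\kappa^{-1}\sum_{j\ge1}\beta_r\cdots\beta_{r-j+1}\tilde P_{r-j},
\]
and (\ref{growth}) shows that the sum is negligible. It follows that the roots
of $\omega$ tend to zero. By the maximum principle, $\omega=O(1)$ on the unit
disc.

In case (c) we have
$\Lambda\av G=\omega(1)^2(D_{r-1}+\kappa^2d_r)/\Lambda\to0$. In cases (a) and
(b), exactness gives $\Lambda\av{\omega^2}\le2\omega(1)^2$. So
$\Lambda\av{|G|}\le O(\rho)+O(\Lambda e^{-n\rho^2/2})$ for every $\rho>0$. This
proves (\ref{G}).

Now let $s=\tau+l$, with $l$ even in case (b). Divide: $P_s=H+GR$, with
$\deg H<\tau$. Then $\av H=-\av{GR}$. Let $\sigma=2$ in case (b), where $G$,
$H$ and $R$ are even, and let $\sigma=1$ otherwise. We have
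\begin{equation}\label{split}
\hat\mu(s)=\sigma G(1)R(1)-\Lambda\av{GR}
=\sigma-\sigma H(1)-\Lambda\av{GR}.
\end{equation}
To prove uniformity it suffices to treat fixed $l$, and sequences $l\to\infty$.

{\it Fixed $l$.} By (\ref{outer}) and (\ref{G}),
$P_s/G\to e^{2z}t^le^{-z/t^2}$ on the unit circle. The polynomial part $R$
therefore converges coefficientwise, and $R(1)\to e^{2z}S_{\lfloor l/2\rfloor}$.
Since $G(1)\to e^{-z}$ and $\Lambda\av{|G|}\to0$, the claim follows from
(\ref{split}).

{\it The case $l\to\infty$.} We must show that $\hat\mu(s)\to\sigma$. If
$s\ge n/200$, then $|\nu(P_s)|\le\Lambda e^{-\Omega(n)}\to0$ by (\ref{far}).
Otherwise $s^2/n\le O(1)+l/100$. Then (\ref{growth}) and (\ref{G}) give
$|P_s/G|=O((2/3)^l)$ on the circles of radii $1/4$ and $1/2$. We use
\begin{align*}
R(t)&=\frac1{2\pi i}\oint_{|y|=1/2}\frac{P_s(y)\,dy}{G(y)(y-t)}
&&\text{for }|t|\le\tfrac38,\\
\frac{H(t)}{G(t)}&=\frac1{2\pi i}\oint_{|y|=1/4}\frac{P_s(y)\,dy}{G(y)(t-y)}
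&&\text{for }|t|\ge\tfrac38 .
\end{align*}
Both integrals are $O((2/3)^l)$. Hence $H(1)\to0$. Writing $GR=P_s-H$ on
$|t|>3/8$, we also get
\[
\Lambda|\av{GR}|\le O\big((2/3)^l\big)\,\Lambda\av{|G|}
+\Lambda\int_{|t|>3/8}w\to0 .
\]
Now apply (\ref{split}).
\end{proof}

\section{The limiting program}\label{limit}

Fix $z>0$, and let $X$ be a Poisson variable with mean $z$. Write
$y\ff h=y(y-1)\cdots(y-h+1)$, so that $\E X\ff h=z^h$. For $j\ge4z$ we have
$S_j>0$, because $|S_j-e^{-z}|\le z^{j+1}/(j+1)!\le(e/4)^{j+1}<e^{-z}$.

Let $m\ge1$. Given a real vector $(\pi_0,\dots,\pi_J)$ with sum one, define a
signed distribution $Y$ on $\{0,\dots,m+J-1\}$ by either of the formulas
\begin{equation}\label{Y}
\E Y\ff h=z^h\sum_{i>h-m}\pi_i,\qquad\qquad
\Pr(Y=y)=\frac{z^y}{y!}\,U_{m-1-y}(\pi).
\end{equation}
They are equivalent, by the inversion formula
$\Pr(Y=y)=\sum_l(-1)^l\,\E Y\ff{y+l}/(y!\,l!)$. Every distribution on this set
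that shares its first $m-1$ moments with $X$ arises from exactly one $\pi$. If
$q$ is monic of degree $m$, then
\begin{equation}\label{gap}
\E q(X)-\E q(Y)=z^m\pi_0 .
\end{equation}

So we are dealing with a discrete moment problem, and the first step below is
standard for such problems \cite{Pr}. A related Poisson problem is Selberg's
model problem in sieve theory; see \cite{Br}. The point that needs an argument
is that the extremal vectors $\pi$ are nonnegative.

\begin{lemma}\label{dual}
The number $J(z)$ is finite, and $\Phi(z)>0$. For any integer $m\ge4z$ there
are polynomials $p,\bar p$ of degree at most $m$, with $p(0)=\bar p(0)=1$, for
which (a) and (b) hold.
\begin{enumerate}
\item[(a)] $p(1)=\Psi(z)$, and all Laurent coefficients of $p(x)e^{z/x}$ are
nonnegative.
\item[(b)] $\bar p(1)=\Phi(z)$, $\bar p>0$ on $[0,1]$, and the coefficient of
$x^h$ in $\bar p(x)e^{z/x}$ is nonpositive for every $h>-J(z)$.
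\item[(c)] If a real vector $(\pi_0,\dots,\pi_J)$ has sum one and
$U_j(\pi)\ge0$ for all $j$, then $J\ge J(z)$ and $\pi_0\le\Psi(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let ${\cal Y}_A$ be the set of probability distributions on $\{0,\dots,A\}$
that share their first $m-1$ moments with $X$. It is nonempty for large $A$,
since the mean of a random vector lies in the convex hull of its values. Let
$A$ be minimal with this property. Then $A\ge m-1$, and we put $J_0=A-m+1$.

By (\ref{Y}), every vector as in (c) has length at least $J_0$. Conversely, if
the vector $\pi$ of some $Y\in{\cal Y}_A$ is nonnegative, then it is
admissible: (\ref{Y}) gives $U_j\ge0$ for $j<m$, and $S_j>0$ for $j\ge m$.

Maximize $\pi_0$ on ${\cal Y}_A$, that is, minimize $\E Y\ff m$. The dual
linear program maximizes $\E f(X)$ over polynomials $f$ of degree less than $m$
with $f(y)\le y\ff m$ on $\{0,\dots,A\}$. An optimal vertex gives a monic
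polynomial $q=y\ff m-f$ with $m$ distinct roots in $\{0,\dots,A\}$. It is
nonnegative on this set, hence on all nonnegative integers, and it vanishes on
the support of an optimal $Y$. In the same way, minimizing $\pi_0$ gives
$\bar Y$, with vector $\bar\pi$, and a monic $\bar q$ with $m$ distinct roots in
$\{0,\dots,A\}$. This polynomial is nonpositive on $\{0,\dots,A\}$, is positive
beyond $A$, and vanishes on the support of $\bar Y$.

We use the Poisson Stein operator \cite{Ba}
\[
{\cal A}f(y)=z\big(f(y+1)-f(y)\big)+y\big(f(y-1)-f(y)\big),
\]
which satisfies ${\cal A}y\ff h=h(zy\ff{h-1}-y\ff h)$. For any member of
${\cal Y}_A$, the expectation of ${\cal A}f$ has three properties:
\begin{itemize}
\item it is zero if $\deg f<m$;
\item it equals $(m+i)z^{m+i}\pi_i$ if $f=y\ff{m+i}$;
\item it is nonnegative if $f$ vanishes on the support and $f\ge0$ on
$\{0,\dots,A+1\}$.
\end{itemize}
All forward differences of $y\ff{m+i}$ are nonnegative on the nonnegative
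integers. A divided difference at integer nodes is a convex combination of
divided differences at consecutive nodes, so these are nonnegative too. Let
$\gamma$ be the quotient of $y\ff{m+i}$ upon division by $q$, or by $\bar q$.
On the nonnegative integers that are not roots of the divisor, the values and
the slopes of $\gamma$ are such divided differences. So $\gamma$ is nonnegative
and nondecreasing there.

For the divisor $q$ we get
$(m+i)z^{m+i}\pi_i=\E{\cal A}(q\gamma)(Y)\ge0$. Thus the maximizing vector is
admissible. Hence $J(z)=J_0$ and $\Psi(z)=z^{-m}\E q(X)$. Now (c) follows from
(\ref{gap}), since $q\ge0$ on all nonnegative integers.

Next, no member $Y'$ of ${\cal Y}_A$ has $\pi_0=0$. Otherwise
$y\mapsto(y+1)\Pr(Y'=y+1)/z$ would belong to ${\cal Y}_{A-1}$. Since the
maximum of $\pi_0$ is nonnegative, convexity gives $\bar\pi_0>0$. For the
divisor $\bar q$, the function $\bar q\cdot(\gamma-\gamma(A+1))$ is nonnegative
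on $\{0,\dots,A+1\}$. Therefore
\[
(m+i)z^{m+i}\bar\pi_i=\E{\cal A}(\bar q\gamma)(\bar Y)
\ge\gamma(A+1)\,\E{\cal A}\bar q(\bar Y)=\gamma(A+1)\,mz^m\bar\pi_0\ge0 .
\]
So $\bar\pi$ is admissible, and $\Phi(z)=\bar\pi_0=z^{-m}\E\bar q(X)>0$.

Finally, write $q=\sum_hq_hy\ff h$ and put $p(x)=\sum_hq_h(x/z)^{m-h}$. Then
$p(0)=1$, $p(1)=z^{-m}\E q(X)$, and
\[
p(x)e^{z/x}=\sum_{y\ge0}\frac{q(y)z^{y-m}}{y!}\,x^{m-y}.
\]
This proves (a). Define $\bar p$ from $\bar q$ in the same way. Its sign
condition holds because $m-y>-J(z)$ means $y\le A$. For $0<x\le1$ we have
$\bar q(y)x^{A-y}\ge\bar q(y)$ for every $y$. Hence
$x^{A-m}\bar p(x)e^{z/x}\ge\bar p(1)e^z>0$.
\end{proof}

The description of $J(z)$ by moments, given in the introduction, follows from
this proof and (\ref{Y}). We will also use the generating function
\begin{equation}\label{gf}
\sum_jU_j(\pi)u^{j+J}=\frac{e^{-zu}}{1-u}\sum_{i=0}^J\pi_iu^{J-i}.
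\end{equation}
Call an admissible vector of length $J$ {\it strict} if
$\inf_{j\ge-J}U_j(\pi)>0$.

\begin{lemma}\label{strict}
The function $J$ is nondecreasing. For every $\eta>0$ there is a strict vector
with $\pi_0\ge\Psi(z)-\eta$. If $z$ is not a jump, there is also a strict
vector of length $J(z)$ with $\pi_0\le\Phi(z)+\eta$.
\end{lemma}

\begin{proof}
Let $z'>z$, and let $\pi'$ be admissible for $z'$, of length $J'=J(z')$. By
minimality $\pi'_{J'}>0$. Passing from $z'$ to $z$ multiplies (\ref{gf}) by
$e^{(z'-z)u}$, which makes all its coefficients positive. They tend to
$e^{-z}$, so $\pi'$ is strict for $z$, and $J(z)\le J'$. Now take an extremal
vector for $z$, pad it with zeros to length $J'$, and mix it with $\pi'$,
giving $\pi'$ a small weight. If $z$ is not a jump, we can choose $z'$ with
$J'=J(z)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{small}]
The vector $(1)$ is admissible exactly when $z\le1$. For $z>1$ consider
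$\pi=(1-a,a)$. Then $U_0=1-az$ and $U_1=1-z+az^2/2$, so admissibility requires
\[
\frac{2(z-1)}{z^2}\le a\le\frac1z .
\]
This forces $z\le2$. Conversely, on this range $U_2\ge1-z+z^2/3>0$ and
$U_3\ge(2-z)(z^2-3z+6)/12\ge0$. For $z\le2$ and $j\ge4$ we have
$S_j(z)\ge S_5(z)\ge S_5(2)>0$, so the remaining inequalities hold as well. The
last statement of the corollary is a case of Proposition~\ref{design}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{large}]
Let $C_i$ be the monic Charlier polynomials. They are orthogonal for $X$, with
$\E C_i(X)^2=i!\,z^i$ and $yC_i=C_{i+1}+(z+i)C_i+izC_{i-1}$. Put
$h=\lceil z\rceil$, and apply (\ref{Y}) with $m=2h$ to an admissible vector of
length $J(z)$. Taking $q=C_h^2$ in (\ref{gap}) gives
$\Psi(z)\le h!/z^h=O(\sqrt z\,e^{-z})$. For $\deg f<h$ we also have
\[
\E Xf(X)^2=\E Yf(Y)^2\le(2h+J(z)-1)\,\E f(X)^2 .
\]
Let $f$ be the sum of the orthonormal Charlier polynomials with degrees in
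$[h-\sqrt z,h)$. The left side is then $(4z+O(\sqrt z))\,\E f(X)^2$. So
$J(z)\ge2z-O(\sqrt z)$.

For the opposite bounds we solve a finite-section Wiener--Hopf equation, in the
manner of Baxter \cite{Bax}. Let $\|\cdot\|$ be the sum of the absolute values
of the coefficients of a Laurent series in $u$. Let $\Pi$, with a subscript,
denote restriction to a range of powers. Put
$\phi=e^{z(u-1/u)}=\sum\phi_ju^j$, so that $1/\phi(u)=\phi(1/u)=\phi(-u)$.
Cauchy's estimates on $|u|=1$ and on $|u|=\exp(z^{-1/3})$ give
\[
|\phi_{-j}|=|\phi_j|\le\min\big\{1,\ \exp\big(1-(j-2z)z^{-1/3}\big)\big\}.
\]
Take $J=\lceil2z+\sqrt z\rceil$. Then $\|\phi\|=O(z)$, and
$\epsilon:=\sum_{j>J}|\phi_j|=o(1/z)$.

On series containing only powers above $J$, the map
$g\mapsto\Pi_{>J}(\phi\,\Pi_{<0}(g/\phi))$ has norm at most $\epsilon^2$. So
the equation
\[
g=\Pi_{>J}\phi+\Pi_{>J}\big(\phi\,\Pi_{<0}(g/\phi)\big)
\]
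has a real solution with $\|g\|\le2\epsilon$. Put $f=1-\Pi_{\ge0}(g/\phi)$.
Then $\Pi_{>J}(\phi f)=0$, and $\|f-1\|\le1/2$ for large $z$. The series
$R=e^{zu}f=e^{z/u}\phi f$ has no negative powers and no powers above $J$. So it
is a polynomial of degree at most $J$.

Let $c=1/(4\|\phi\|)$ and $R_1(u)=R(u)+cu^{J+1}R(1/u)$. Then
\[
\|e^{-zu}R_1-1\|\le\|f-1\|+c\,\|\phi\|\,\|f\|\le7/8 .
\]
Hence $e^{-zu}R_1/(1-u)$ has positive coefficients, and $0<R_1(1)\le2e^z$. The
coefficient of $u^{J+1}$ in $R_1$ is $cf(0)\ge c/2$. By (\ref{gf}),
Lemma~\ref{dual}(c) applies to the coefficients of $R_1/R_1(1)$. It gives
$J(z)\le J+1$ and $\Psi(z)\ge ce^{-z}/4=\Omega(e^{-z}/z)$.
\end{proof}

\section{The value of $M_{LP}(n,\theta)$}\label{seccode}

\begin{proof}[Proof of Proposition~\ref{code}]
Let $x_{r-1}<\delta<x_r$. Since $x_s\sim2\sqrt{s/n}$, we have $r^2/n\to z$.

\head{Consequences of regularity}
On $(x_{r-1},x_r)$ the function $b(t)=-P_r(t)/P_{r-1}(t)$ decreases from
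$\infty$ to $0$. The identities
$(1-t^2)P_s'=s(P_{s-1}-tP_s)=(n+s-2)(tP_s-P_{s+1})$ give
\[
-(1-t^2)b'=r+(n+2r-3)tb+(n+r-3)b^2 .
\]
Since $0\le t\le2\sqrt{r/n}$, the right side is $\Theta(r+nb^2)$. So
$\arctan(b\sqrt{n/r})$ decreases from $\pi/2$ to $0$ at a rate that is
$\Theta(\sqrt{rn})$ throughout the interval. At a regular $\delta$ it is
therefore at distance $\Omega(n^{-1/5})$ from both $0$ and $\pi/2$. From now on
$b=b(\delta)$. We have shown that $b=O(n^{-1/20})$ and $b=\Omega(n^{-9/20})$.
In particular,
\begin{equation}\label{b}
b\to0,\qquad\beta_r/b\to0 .
\end{equation}

Put
\[
K=\sum_{j<r}\lambda_jP_j,\qquad
\lambda_j=\frac{d_jP_j(\delta)}{d_{r-1}P_{r-1}(\delta)}>0,\qquad
V=P_r+bP_{r-1}.
\]
The Christoffel--Darboux formula reads $(t-\delta)K=(1-\beta_{r-1})V$. Compare
coefficients, setting $\lambda_{-1}=\lambda_r=0$. For $0\le j<r$ this gives
\begin{equation}\label{lam}
(1-\beta_{j-1})\lambda_{j-1}+\beta_{j+1}\lambda_{j+1}\le(\delta+b)\lambda_j .
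\end{equation}
Thus $\lambda_{j-1}=o(\lambda_j)$ uniformly in $j$, and $K(1)\to1$.

Let
\[
\kappa=-\frac{T_{r-1}(\delta)}{d_rP_r(\delta)}=\frac{K(1)\,d_{r-1}}{b\,d_r}
\sim\frac{\beta_r}{b}.
\]
By (\ref{b}), $\kappa\to0$ and $\beta_r/\kappa\to0$. As $\kappa<1$, we have
$T_r(\delta)<0$. So $\delta$ lies below the maximal root of $T_r$. It lies above
the maximal root of $P_r'$, which is less than $x_{r-1}$. Between these two
roots Levenshtein's bound \cite{Lev} is
\begin{equation}\label{lev}
L(n,\theta)=D_{r-1}-\frac{T_{r-1}(\delta)}{P_r(\delta)}
=D_{r-1}+\kappa d_r\sim\frac{d_{r-1}}{b}.
\end{equation}

\head{The lower bound}
Let $\mu=\mu_{r,\kappa}$, which has mass $L=L(n,\theta)$. Its polynomial
$\omega$ is proportional to $\kappa T_r+(1-\kappa)T_{r-1}$ and vanishes at
$\delta$. On $[\delta,\infty)$ the polynomial $T_{r-1}$ is positive and the
ratio $T_r/T_{r-1}$ is increasing. So $\delta$ is the maximal root of $\omega$.
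By Lemma~\ref{test}, all the roots lie in $[-1,\delta]$.

Let $\pi$ be a strict vector of length $J$, and put
\[
\mu'=\Big(\sum_{i=0}^J\pi_it^{2i}\Big)\cdot\mu .
\]
Then $\mu'-\Delta_1$ is a positive measure on $[-1,\delta]$, and
$\hat\mu'(0)\ge\pi_0L$. By (\ref{rec}), $t^{2i}P_s$ is a convex combination of
the $P_{s+2h}$ with $|h|\le i$. For $s<2r-2J$ it follows that
$\hat\mu'(s)\ge0$, because $\hat\mu$ is nonnegative below $2r$.

Let $s=2r+l$ with $l\ge-2J$. If $l$ is fixed, the weight of $P_{s+2i}$ in
$t^{2i}P_s$ tends to one. If $l\to\infty$, all the $\hat\mu(s+2h)$ tend to one,
by Lemma~\ref{test}(c). In both cases that lemma gives
\[
\hat\mu'(2r+l)=e^zU_{\lfloor l/2\rfloor}(\pi)+o(1),
\]
so this holds uniformly in $l\ge-2J$. Since $\pi$ is strict, these numbers are
all positive for large $n$. Then (\ref{wd1}) gives $M_{LP}\ge\pi_0L$. By
Lemma~\ref{strict}, $\pi_0$ can be taken arbitrarily close to $\Psi(z)$. If
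$z<1$, the vector $(1)$ is strict, and we get $M_{LP}=L$.

\head{The upper bound}
Take $m$ and $p$ from Lemma~\ref{dual}, fix $0<\eta<1$, and put
$p_\eta=p+\eta x^m$. The coefficient of $x^h$ in $p_\eta(x)e^{z/x}$ is positive
for every $h\le m$. In particular $p_\eta>0$ on $[0,1]$. Let
\[
f(t)=(1+\eta t)\,p_\eta(t^2)=\sum_{h=0}^{2m+1}f_ht^h,\qquad F=V\cdot fK .
\]
Then $F$ is a positive multiple of $(t-\delta)K^2f$, so $F\le0$ on
$[-1,\delta]$.

Fix $h\ge1$. We claim that the coefficient of $P_j$ in $t^hK$ is
$o(\lambda_j)$ uniformly in $j<r$, and that for $j\ge r$ it tends to one if
$j=r-1+h$ and to zero otherwise. This follows by induction on $h$. Below $r$,
each multiplication by $t$ gains a factor $\delta+b$ by (\ref{lam}), apart from
a contribution $O(\beta_r)$ from $P_r$ to $P_{r-1}$, where $\lambda_{r-1}=1$.
From $r$ on, by (\ref{rec}), it shifts the coefficients up by one, with error
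$o(1)$. Since $f_0=1$, we conclude that
\[
fK=\sum_{j\le r-2}(1+o(1))\lambda_jP_j+\sum_{h=0}^m\gamma_hP_{r-1+2h}
+\sum_{h=0}^m\gamma'_hP_{r+2h},
\]
where $\sum\gamma_hx^h\to p_\eta$ and $\sum\gamma'_hx^h\to\eta p_\eta$.

Multiply each of the three sums by $P_r$ or by $P_{r-1}$. The first gives
nonnegative coefficients by Dougall's formula, and the other two by
Lemma~\ref{prod}. So $F$ is feasible for (\ref{codeLP}) when $n$ is large.
Finally, by (\ref{b}),
\begin{align*}
\av F&=\frac{\gamma'_0}{d_r}+\frac{b\gamma_0}{d_{r-1}}\sim\frac b{d_{r-1}},\\
F(1)&=(1+b)f(1)K(1)\to(1+\eta)(\Psi(z)+\eta).
\end{align*}
Compare with (\ref{lev}) and let $\eta\to0$.
\end{proof}

\section{The value of $N_{LP}(n,k)$}\label{secdesign}

\begin{proof}[Proof of Proposition~\ref{design}]
Let $r=\lfloor k/2\rfloor$, $J=J(z)$ and $\ell=r+J$. Then $r^2/n\to z$. Also
$D(n,k+2J)$ is asymptotic to $d_\ell$ for even $k$, and to $2d_\ell$ for odd
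$k$.

\head{The lower bound}
Take $m$ and $\bar p$ from Lemma~\ref{dual}. Let $\eta>0$ be so small that
$\bar p_\eta=\bar p-\eta x^m$ is positive on $[0,1]$. The coefficient of $x^h$
in $\bar p_\eta(x)e^{z/x}$ is negative for $-J<h\le m$. Put
\[
F=P_\ell^2\cdot\bar p_\eta(t^2),
\]
which is even and nonnegative on $[-1,1]$. By (\ref{rec}),
$P_\ell\,\bar p_\eta(t^2)=\sum_{|h|\le m}\gamma_hP_{\ell+2h}$, where
$\sum\gamma_hx^h\to\bar p_\eta$. The terms with $h<0$ contribute $o(1)$ to each
coefficient of $F$. So, by Lemma~\ref{prod}, the coefficients of $F$ at
$P_{2\ell+2h}$ with $-J<h\le m$ are negative for large $n$. All other
coefficients above $2r$ vanish. Thus $F$ is feasible for strength $2r$, with
\[
F(1)=\Phi(z)-\eta,\qquad\av F=\gamma_0/d_\ell\sim1/d_\ell .
\]
By (\ref{rec}), $(1+t)F$ is feasible for strength $2r+1$, and its value is
twice that of $F$. Let $\eta\to0$.

\head{The upper bound}
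Suppose that $z$ is not a jump. Let $\pi$ be a strict vector of length $J$ with
$\pi_0\le\Phi(z)+\eta$. We mix the Radau measures of $J+1$ consecutive even
strengths:
\[
\mu=\sum_{i=0}^J\pi_i\,\mu_{2(\ell-i)} .
\]
Then $\mu\ge\Delta_1$, and $\hat\mu(s)=0$ for $1\le s\le2r$. By
Lemma~\ref{test}(a), uniformly in $l\ge-2J$,
\[
\hat\mu(2\ell+1+l)=e^zU_{\lfloor l/2\rfloor}(\pi)+o(1).
\]
So $\hat\mu(s)>0$ for all $s>2r$ when $n$ is large. By (\ref{wd2}),
\[
N_{LP}(n,2r)\le\sum_i\pi_iD_{\ell-i}=(\pi_0+o(1))\,d_\ell .
\]
For strength $2r+1$ we symmetrize, as in \cite{Sam}. Adding to $\mu$ its
reflection about zero cancels the odd coefficients and doubles the even ones.
This gives twice the same bound. Let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{exact}]
We first recall the criterion of \cite{NN}: $N_{LP}(n,k)=D(n,k)$ if and only if
$\hat\mu_k(s)\ge0$ for all $s$. One direction is (\ref{wd2}). For the other,
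suppose that $\hat\mu_k(s)<0$, and write $P_s=H+(t-1)F_kR$ with $\deg H\le k$.
For small $\eta>0$ the polynomial
\[
F_k\cdot(1-\eta(t-1)R)=F_k+\eta H-\eta P_s
\]
is feasible. It has the same value at $1$ as $F_k$. Its mean is smaller,
because $\Lambda\av H=\hat\mu_k(s)<0$.

\head{The critical test functions}
Let $W$ be the monic polynomial whose roots are the atoms of $\mu_k$. It
vanishes at $1$ and is orthogonal to all degrees below $r$. So
\[
W=\begin{cases}
\tilde P_{r+1}-(1-\beta_r)\tilde P_r,&k=2r,\\
\tilde P_{r+2}-(1-\beta_r)(1-\beta_{r+1})\tilde P_r,&k=2r+1.
\end{cases}
\]
If $R$ is the quotient of $P_s$ upon division by $W$, then
$\hat\mu_k(s)=-\Lambda\av{WR}$ for $s\ge1$. This is $\Lambda$ times the
coefficient of $y^{-1}$ in the expansion at infinity of
\[
-\frac{P_s(y)}{W(y)}\Big\langle\frac{W(t)}{y-t}\Big\rangle .
\]
Here we can use
\[
\Big\langle\frac{\tilde P_j(t)}{y-t}\Big\rangle
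=\alpha_1\cdots\alpha_j\,y^{-j-1}\big(1+c_{j+2}y^{-2}+O(y^{-4})\big).
\]
For $k=2r+1$ we find that $\hat\mu_k(k+3)$ is a positive multiple of
\begin{multline}\label{odd}
(1-\beta_r)(1-\beta_{r+1})-\beta_{r+1}\beta_{r+2}+2c_{r+2}-c_{2r+4}\\
=\frac{(n-2)(n+2r)(n-r^2+1)}{(n+2r-2)(n+2r+2)(n+4r+4)}.
\end{multline}
For $k=2r$, put $A=1-\beta_r$ and $B=\beta_{r+1}$. For $l\le3$, the number
$\hat\mu_k(k+1+l)$ is a positive multiple of the coefficient $v_l$ of $u^l$ in
\[
(1-c_{k+1+l}u^2)\cdot
\frac{1-Bu+c_{r+2}u^2-Bc_{r+3}u^3}{1-Au-c_{r+1}u^2+Ac_ru^3}.
\]
Explicitly,
\begin{align}
v_2&=A(A-B)+c_{r+1}+c_{r+2}-c_{2r+3}\notag\\
&=\frac{(n-2)(n+2r-1)(n-r^2-2)}{(n+2r-2)^2(n+4r+2)},\label{even}\\
v_3&=Av_2+A(\alpha_r-\alpha_{2r+3})+B(c_{2r+4}-c_{r+1}-c_{r+3}).\label{v3}
\end{align}
Formulas (\ref{odd}) and (\ref{even}) show that the conditions in the
proposition are necessary.

\head{Sufficiency}
Suppose that no $n_0$ works. Then there is a sequence of pairs $(n,k)$, with
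$n\to\infty$ and $k$ of fixed parity, that satisfy the stated condition and
have some negative $\hat\mu_k(s)$. We may assume that $r^2/n\to z\in[0,1]$. For
odd $k$, the coefficients of odd index vanish.

If $z<1$, then $S_j\ge1-z$ for all $j\ge0$, and Lemma~\ref{test} gives a
contradiction. If $z=1$, then $S_j\ge1/3$ for all $j\ge0$ except $j=1$. By the
same lemma, only $s=k+3$ and, for even $k$, $s=k+4$ remain. The first is
settled by (\ref{odd}) and (\ref{even}). For the second, put $\epsilon=r/n$ and
$\zeta=r^2/n$, so that $\zeta\to1$ and $\epsilon^2=\zeta/n$. Up to errors
$O(n^{-3/2})$,
\begin{align*}
A(\alpha_r-\alpha_{2r+3})&=-\epsilon-3/n+10\epsilon^2,\\
B(c_{2r+4}-c_{r+1}-c_{r+3})
&=(\epsilon+1/n-2\epsilon^2)(\zeta+4\epsilon-6\zeta\epsilon).
\end{align*}
The sum of these is $-\epsilon(1-\zeta)+(4+o(1))/n$. So (\ref{even}) and
(\ref{v3}) give
\[
nv_3=(1+o(1))(n-r^2-2)+4+o(1),
\]
which is positive for large $n$, since $n\ge r^2+2$. This is again a
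contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAR}
G. E. Andrews, R. Askey and R. Roy, {\bf Special Functions}, Cambridge
University Press, 1999.

\bibitem{Ba}
A. D. Barbour, {\sl Stein's method and Poisson process convergence}, J. Appl.
Probab. 25A, 1988, 175--184.

\bibitem{Bax}
G. Baxter, {\sl A norm inequality for a ``finite-section'' Wiener--Hopf
equation}, Illinois J. Math. 7, 1963, 97--103.

\bibitem{BDB}
P. Boyvalenkov, D. Danev and S. Bumova, {\sl Upper bounds on the minimum
distance of spherical codes}, IEEE Trans. Inform. Theory 42, 1996, 1576--1581.

\bibitem{BD1}
P. Boyvalenkov, P. Dragnev, D. Hardin, E. Saff and M. Stoyanova, {\sl Universal
lower bounds for potential energy of spherical codes}, Constr. Approx. 44,
2016, 385--415.

\bibitem{BD2}
P. Boyvalenkov, P. Dragnev, D. Hardin, E. Saff and M. Stoyanova, {\sl On two
problems concerning universal bounds for codes}, IEEE conference proceedings,
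2019.

\bibitem{BD3}
P. Boyvalenkov, P. Dragnev, D. Hardin, E. Saff and M. Stoyanova, {\sl Next
levels universal bounds for spherical codes: the Levenshtein framework lifted},
arXiv:1906.03062.

\bibitem{Br}
Z. Brady, {\sl Sieves and iteration rules}, Ph.D. thesis, Stanford University,
2017.

\bibitem{DGS}
P. Delsarte, J. M. Goethals and J. J. Seidel, {\sl Spherical codes and
designs}, Geom. Dedicata 6, 1977, 363--388.

\bibitem{KL}
G. Kabatyansky and V. I. Levenshtein, {\sl Bounds for packings on the sphere
and in space}, Probl. Pered. Inform. 14, no. 1, 1978, 3--25.

\bibitem{Lev}
V. I. Levenshtein, {\sl Universal bounds for codes and designs}, in Handbook of
Coding Theory, V. S. Pless and W. C. Huffman, eds., Elsevier, 1998.

\bibitem{NN}
S. Nikova and V. Nikov, {\sl Improvement of the Delsarte bound for
$\tau$-designs when it is not the best bound possible}, Des. Codes Cryptogr.
28, 2003, 201--222.

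\bibitem{OAI}
OpenAI, {\sl Ten Advances in Mathematics and Theoretical Computer Science},
Chapter 2, 2026.

\bibitem{Pr}
A. Pr\'ekopa, {\sl The discrete moment problem and linear programming},
Discrete Appl. Math. 27, 1990, 235--254.

\bibitem{Sal1}
A. Salmon, {\sl The rate of the Delsarte bound for binary codes and spheres},
arXiv:2610.21263.

\bibitem{Sal2}
A. Salmon, {\sl The linear programming exponent of spherical designs},
arXiv:2612.00830.

\bibitem{Sam}
A. Samorodnitsky, {\sl On linear programming bounds for spherical codes and
designs}, Discrete Comput. Geom. 31, 2004, 385--394.

\bibitem{Sz}
G. Szeg\H{o}, {\bf Orthogonal Polynomials}, American Mathematical Society,
1939.

\end{thebibliography}
\end{document}
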